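# WIDTH-FREE GENERALIZATION FOR REFERENCE SELECTION WITHOUT PRODUCTS OF NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reference-conditioned anomaly detector relies on a learned encoder to choose a few normal images from a pool of size $N$. The generalization theorem of GRef covers this discrete choice, but its complexity is quadratic in the network width. Known width-free bounds for neural networks pay instead for a product of layer norms, which can be exponential in the depth $L$. We show that neither cost is needed. If the selections on the training tasks withstand perturbations of relative size $\gamma$ in every layer, an encoder with bounded Frobenius norms has complexity $\widetilde O(L(L+\log N)/\gamma^2)$. The bound applies to the original deterministic model, allows arbitrary widths and skip connections, and has a fast rate when the training loss is small. Its proof uses a low-dimensional feedback input to keep a randomly compressed network close to the original one. A lower bound shows that the joint dependence on depth, pool size and margin is optimal up to logarithmic factors in depth, margin and sample size.

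## 1 INTRODUCTION

An inspection system can handle a new product without retraining by comparing each query with normal images of that product. GRef (Anonymous, 2026) chooses these images by Top-$M$ retrieval followed by $K$ steps of maximum marginal relevance (MMR; Carbonell & Goldstein, 1998). Given $m$ historical tasks, its main theorem states that

$$R\le \widehat R+\widehat p(\gamma)+2u+\sqrt{\frac{\mathcal C_{\rm GRef}+\log(1/\delta)}{2m}}. \tag{1}$$

Here $\widehat p(\gamma)$ is the fraction of training queries for which some retrieval or MMR gap is at most $\gamma$, and $u$ is a precision for the detector. Each network of depth $L$ and width $d$ contributes $Ld^2$ times a logarithm to $\mathcal C_{\rm GRef}$. The theorem also requires a positive lower bound on descriptor norms over all encoders and images.

The bound is therefore informative only when the number of tasks exceeds the number of parameters. Norm-based analysis can remove the parameter count, but it introduces the worst-case Lipschitz constant of the network. Analysis based on stability at the training points avoids that constant, but existing results of this kind reintroduce the width or apply only to a compressed model.

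We remove both costs at once. The difficulty lies at test points where the network is unstable, since compression errors may grow exponentially there. Our starting observation is that a layer of Frobenius norm $\rho$ fails to contract in only $O(\rho^2)$ directions. A compressed model can enumerate all small corrections in these directions, and one sequence of corrections tracks the original network.

We make three contributions.

- We prove a generalization bound for reference selection that contains no width, no product of norms, and no lower bound on descriptor norms (Theorem 1).
- We derive a version with the same empirical terms as (1), a fast rate, and a complexity that stays bounded as the width grows (Corollary 1).
- We prove that both $L\log N/\gamma^2$ and, up to logarithms, $L^2/\gamma^2$ are necessary (Theorem 2).

## 2 RELATED WORK

**Generalization with Discrete Selection** The theorem we improve is Theorem 1 of Anonymous (2026), and we keep its task model. Basu et al. (2024) give excess risk bounds for jointly trained retrievers and predictors. Hard attention and top-$k$ routing can be analyzed without margins by counting selection patterns (Yang et al., 2026; Nguyen et al., 2026), at a cost that grows with the number of parameters. Logarithmic dependence on the number of candidates is familiar from multiple-instance learning (Sabato & Tishby, 2012), and our pool-size lower bound uses the same mechanism.

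**Norms, Compression and Stability** The spectral bounds of Bartlett et al. (2017) and Neyshabur et al. (2018) contain a $(2,1)$-norm or a width factor. Width-free bounds are given by Golowich et al. (2018), Magen & Shamir (2023), and recently arXiv:2612.08890. Hsu et al. (2021) obtain a stable-rank bound of order $m^{-1/4}$. These results concern entire norm balls, for which a product of layer norms is unavoidable (Golowich et al., 2018).

Arora et al. (2018) replace this product by noise stability, but bound the risk of a compressed network. Nagarajan & Kolter (2019) treat the original network, with width factors. The closest work is the all-layer margin of Wei & Ma (2020), of which our stability condition is a variant. Their layer complexities are $\sqrt d\,\|W\|_F$ or $\|W\|_{1,1}$, and both are unbounded on a Frobenius ball as $d$ grows. To our knowledge, ours is the first all-layer margin bound that is polynomial in depth and Frobenius norms and independent of width.

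We borrow neuron sampling from Hsu et al. (2021), estimation of a neuron at several precisions from Daniely & Granot (2024), and margin derandomization from Langford & Shawe-Taylor (2002). Correcting only unstable directions is a classical idea in control with limited communication (Tatikonda & Mitter, 2004). The new step is to use such corrections to make a compressed network certify the original one.

## 3 METHOD

**Definition 1 (Learning with reference selection).** *A task consists of a pool $\mathcal R$ of $N$ references and a nonempty finite list of queries $q$ with masks $y\in[0,1]^{n_{\rm pix}}$. Tasks $T_1,\dots,T_m$ are drawn independently from $\mathfrak P$, with arbitrary dependence inside a task.*

*An encoder $\psi$ maps fixed features of the query and references to $N+1$ descriptors, whose inner products form a table $G$. Top-$M$ retrieval and $K$ MMR steps select a sequence $\mathcal S$ using the scores $\frac12(1+G_{ij}/\sqrt{G_{ii}G_{jj}})$. Ties are broken by index, and the quotient is set to zero if either diagonal entry is nonpositive.*

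*A detector $\theta$ maps fixed features of $(q,\mathcal S)$ to $z\in\mathbb R^{n_{\rm pix}}$. Its loss is $\ell=\|\tau(z)-y\|_1/n_{\rm pix}$, where $\tau$ is a fixed continuous map into $[0,1]^{n_{\rm pix}}$. The risks $\widehat R$ and $R$ average the loss within each task, and then over the sample and over $\mathfrak P$, respectively.*

Two questions arise.

**Q1** What should replace the score margin when no useful global Lipschitz constant is available?

**Q2** How can a description of width-independent size certify a network that may amplify small errors?

### 3.1 Layerwise Stability

For $\rho\ge1$, let $\mathcal N(L,\rho)$ consist of all networks

$$h_0=x,\qquad z_l=\sum_{s<l}W_{ls}h_s,\qquad h_{l,i}=\sigma_{l,i}(z_{l,i}),\qquad \sum_{s<l}\|W_{ls}\|_F\le\rho, \tag{2}$$

with $1\le l\le L$ and output $z_L$. Every activation is 1-Lipschitz and vanishes at zero. Widths and activations may vary over the class. A bias is an edge from a constant input coordinate. Unmarked vector norms are Euclidean.

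For each of the two networks, fix a scale $B$ that bounds its input norm. A **$\gamma$-run** evaluates (2) while adding to every $z_l$ an arbitrary vector of norm at most $\gamma B$. It is **bounded** if $\|z_l\|\le B$ for all $l$. The unperturbed run is called **clean**.

A **$\gamma$-perturbed table** is obtained by choosing a $\gamma$-run of the encoder on each image and then changing every inner product by at most $\gamma B^2$. A **$u$-perturbed output** is a vector within $uB\sqrt{n_{\rm pix}}$ of the output of a $u$-run of the detector.

**Definition 2 (Stable loss).** *An example $(q,\mathcal R,y)$ is stable if:*

1. *all $\gamma$-runs of the encoder on its $N+1$ images are bounded;*
2. *all $\gamma$-perturbed tables select the same sequence $\mathcal S$;*
3. *all $u$-runs of the detector on $(q,\mathcal S)$ are bounded.*

*On a stable example, $\ell_{\gamma,u}$ is the largest loss of a $u$-perturbed output. On any other example, $\ell_{\gamma,u}=1$. We write $\widehat R_{\gamma,u}$ for the corresponding empirical risk.*

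Stability is measured only on the training data. Nothing is assumed about hidden states at test points.

### 3.2 Compression with Feedback

The analysis replaces each layer by a random sample of coarsely described neurons. It also gives each layer a control input of dimension $O(\rho^2)$, taken from a fixed finite set. Every control sequence produces a small perturbation of the original computation, so on a stable example all sequences lead to the same references. On an arbitrary example, either some sequence produces a visibly large state or some sequence tracks the clean run. The worst loss over all controls therefore lies between $\ell$ and $\ell_{\gamma,u}$.

### 3.3 Generalization Analysis

Let $C$ be a sufficiently large absolute constant, and define

$$\mathcal W(L,\gamma,S)=C\,\frac{\rho^6L\,\big(L\rho^2+\log(Sm)\big)}{\gamma^2}\,\log^4\frac{eL\rho}{\gamma}. \tag{3}$$

For a class $\mathcal F$ with fixed widths and activations, let $\mathcal H_{\mathcal F}(\epsilon)$ be its log covering number in the metric $\max_l\sum_s\|W_{ls}-W'_{ls}\|_2$. For other classes, set $\mathcal H_{\mathcal F}=\infty$.

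**Theorem 1 (Width-free generalization with reference selection).** *Fix $\Psi\subseteq\mathcal N(L_\psi,\rho)$, $\Theta\subseteq\mathcal N(L_\theta,\rho)$, $\gamma,u\in(0,1]$, $\delta\in(0,1)$ and $m\ge8$. Put*

$$\mathcal C=\min\{\mathcal W(L_\psi,\gamma,N+1),\ \mathcal H_\Psi(\gamma/2)\}+\min\{\mathcal W(L_\theta,u,1),\ \mathcal H_\Theta(u/2)\}$$

*and $\Delta=(\mathcal C+\log(2\sqrt m/\delta))/m$. With probability at least $1-\delta$, all $(\psi,\theta)\in\Psi\times\Theta$ satisfy*

$$R\le\widehat R_{\gamma,u}+\sqrt{2\widehat R_{\gamma,u}\,\Delta}+6\Delta. \tag{4}$$

Appendix A contains the proof. Two consequences follow.

- One may take $\Psi$ and $\Theta$ to be the full classes (2). The complexity is then polynomial in depth and $\rho$. It does not depend on any width, the input dimension, $M$, $K$, the number of pixels, or the number of queries per task.
- When the stable training loss vanishes, the risk decays as $\widetilde O(1/m)$, compared with $m^{-1/2}$ in (1).

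## 4 COMPARISON AND OPTIMALITY

### 4.1 Comparison with the GRef Bound

Consider the graph and dense networks of GRef, with entrywise activations and a linear last layer. Their layers are $H\mapsto\sigma(AHW)$, possibly with an identity residual, and the encoder adds its input once before flattening. The graph has $n_G$ nodes. As in that paper, assume $\|A\|_2\le a$, $\|W\|_2\le c$, $\|W\|_F\le b$, input norms at most $c_v$, descriptor norms at least $\nu$, and a 1-Lipschitz map $\tau$. We may take $a,c_v\ge1$.

**Corollary 1.** *Let $\gamma,u\in(0,1]$. For each network, of depth $L$, put $\Lambda=2L(1+ac)^L$ and $B=2\Lambda c_v$. Compute $\Delta$ with encoder radius $\gamma'=\gamma\nu^2/(12\Lambda B^2)$, detector radius $u'=u/(\Lambda B)$, and $\rho=1+3ab\sqrt{n_G}\max\{L_\psi,L_\theta\}$. With probability at least $1-\delta$, all such models satisfy*

$$R\le\widehat E+\sqrt{2\widehat E\Delta}+6\Delta,\qquad \widehat E=\widehat R+\widehat p(\gamma)+2u.$$

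*Moreover, a class of depth $L$ and width $d$ has $\mathcal H(\epsilon)\le Ld^2\log(1+6Lab/\epsilon)$.*

See Appendix B for the proof. The entries $\mathcal H$ give a complexity of the same form as in (1), with polynomial changes inside the logarithms. The entries $\mathcal W$ cap it independently of $d$. The exponential factor $\Lambda$ enters only because the corollary deduces stability from worst-case norms. Theorem 1 uses the stability that the trained model actually has.

### 4.2 A Matching Lower Bound

**Theorem 2.** *There are absolute constants $\rho_0,\gamma_0,c_0>0$ with the following property. Let $L,N\ge3$, $0<\gamma\le\gamma_0$, $0<u\le1/4$ and $m\ge1$. Take $K=1$, $M=2$ and $B=1$. There are a task distribution and a fixed detector such that, with probability at least $1/2$, some encoder in $\mathcal N(L,\rho_0)$ has $\widehat R_{\gamma,u}=0$ and*

$$R\ge c_0\min\left\{1,\ \frac{L}{\gamma^2m}\left(\log N+\frac{L}{\log^3(L/\gamma)}\right)\right\}.$$

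Appendix C gives the construction. For any fixed $\rho\ge\rho_0$, the encoder complexity (3) is thus optimal up to powers of $\log(L/\gamma)$ and the $\log m$ term. In particular, a width-free bound must depend on the pool size and polynomially on $1/\gamma$. The quadratic depth term has a similar cause to the pool term: unstable hidden layers can supply the information that a large pool would otherwise supply.

## 5 CONCLUSION AND LIMITATIONS

Layerwise stability and Frobenius norms suffice for generalization with discrete reference selection, and we have determined the resulting complexity up to logarithms at constant norm. We do not claim that the powers of $\rho$ are optimal. The constants are large, no experiments are reported, and exact verification of stability may be expensive. The $L^2$ lower bound uses many skip connections and may not hold for plain chains.

Our networks have entrywise activations and a linear last layer, whereas the appendix of GRef also admits abstract Lipschitz blocks. Some restriction is necessary, since general Lipschitz activations rule out polynomial width-free bounds (Magen & Shamir, 2023).

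## A PROOF OF THEOREM 1

We begin by specifying what a random description of a network must achieve. We then construct the feedback inputs, sample the layers, and build a decoder. A PAC-Bayes inequality over tasks finishes the argument. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### A.1 Setup and Sketch Properties

Replacing $x$ by $x/B$ and each $\sigma$ by $\sigma(B\,\cdot)/B$ lets us assume $B=1$. We treat both networks together and call the radius $\gamma$. The *result* of the encoder is its table on $S=N+1$ inputs. The result of the detector is its output on $S=1$ input. Any initial segment of a run extends to a full run by using zero perturbations afterwards.

A **sketching scheme** consists of a prior $\mathsf P$ on sketches, a distribution $\mathsf Q_f$ for each network $f$, and a decoder. Given only a sketch and $S$ inputs, the decoder either raises an alarm or returns a nonempty set of results. For every fixed $f$ and fixed inputs, the following must hold with $\mathsf Q_f$-probability at least $1-1/(2m)$.

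- **(S1)** If there is no alarm, the returned set contains the clean result.
- **(S2)** If all $\gamma$-runs on these inputs are bounded, there is no alarm and every returned result is $\gamma$-perturbed.

The *cost* of the scheme is $\sup_f\mathrm{KL}(\mathsf Q_f\|\mathsf P)$.

**Lemma 1 (Sketches from covers).** *A class $\mathcal F$ with $\mathcal H_{\mathcal F}(\gamma/2)<\infty$ has a scheme of cost $\mathcal H_{\mathcal F}(\gamma/2)$.*

*Proof.* This follows the argument of Wei & Ma (2020). Let $\mathsf P$ be uniform on a minimal $\gamma/2$-cover, and let $\mathsf Q_f$ be a point mass at a nearest element $\bar f$. The decoder raises an alarm if some $\gamma/2$-run of $\bar f$ is unbounded. Otherwise it returns all results of such runs.

When the earlier states have norm at most one, corresponding layers of $f$ and $\bar f$ differ by at most $\gamma/2$. If there is no alarm, induction over layers shows that the clean run of $f$ is a $\gamma/2$-run of $\bar f$. This is (S1). Under the hypothesis of (S2), the same induction shows that every $\gamma/2$-run of $\bar f$ is a $\gamma$-run of $f$. ∎

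### A.2 From Frobenius Norms to Feedback

Set $\epsilon=\gamma/(8\rho)$ and $\kappa=\lceil16\rho^2\rceil$. Fix an $\epsilon/(4\rho)$-net $\mathcal T$ inside the ball of radius $\epsilon$ in $\mathbb R^\kappa$. A volume comparison allows $|\mathcal T|\le(9\rho)^\kappa$. This set does not depend on the network.

Now fix a network and omit its zero edges. Put $\pi_{ls}=\|W_{ls}\|_F/\rho$ and form the concatenations

$$\widehat W_l=\big[W_{ls}/\sqrt{\pi_{ls}}\big]_s,\qquad w_l=\big(\sqrt{\pi_{ls}}\,h_s\big)_s.$$

Then $z_l=\widehat W_lw_l$, $\|\widehat W_l\|_F\le\rho$ and $\sum_s\pi_{ls}\le1$.

**Lemma 2 (Feedback).** *There is a matrix $D_l$ with $\kappa$ columns and $\|D_l\|_F\le\rho$ such that, whenever $\|w-\widetilde w\|\le\epsilon$, some $t\in\mathcal T$ satisfies*

$$\|\widehat W_l\widetilde w+D_lt-\widehat W_lw\|\le\epsilon/2.$$

*Proof.* At most $\kappa$ singular values of $\widehat W_l$ exceed $1/4$. Let $V$ contain their right singular vectors, padded with zero columns, and set $D_l=\widehat W_lV$. For $e=w-\widetilde w$, choose $t\in\mathcal T$ within $\epsilon/(4\rho)$ of $V^\top e$. Then

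$$\|D_lt-\widehat W_le\|\le\|D_l(t-V^\top e)\|+\|\widehat W_l(I-VV^\top)e\|\le\epsilon/4+\epsilon/4.\qquad∎$$

### A.3 From Wide Layers to Sampled Features

Let $C_1$ be a large absolute constant, and set

$$r=125\rho,\qquad J=\lceil\log_2(8\rho/\epsilon)\rceil,\qquad \beta=\log\big(16mLS^2|\mathcal T|^{2L}\big),$$

$$k=\lceil C_1(J+1)\beta\rceil,\qquad k_j=k\,4^{J-j},\qquad \delta_j=2^{-j}/r\qquad(0\le j\le J).$$

Fix a set $\Sigma_j$ of admissible activations that approximates every admissible activation within $\delta_j$ on $[-1,1]$. Piecewise linear functions with slopes $\pm1$ on a grid of mesh $\delta_j/2$, extended constantly beyond the grid, give $\log|\Sigma_j|\le C/\delta_j$.

A *path* is an input $x$ together with controls $(t_1,\dots,t_L)\in\mathcal T^L$. We recursively construct feature vectors $\phi_l$, which are functions of $(x,t_1,\dots,t_l)$, and matrices $A_l$, which do not depend on the path and satisfy $\|A_l\|_F\le r$. Every $\phi_l$ has dimension $\dim x+\kappa+\sum_jk_j$, and $\phi_0=0$. Write

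$$\widetilde z_l=A_l\phi_l,\qquad \widetilde h_l=\sigma_l(\widetilde z_l),\qquad \widetilde h_0=x,\qquad \widetilde w_l=(\sqrt{\pi_{ls}}\,\widetilde h_s)_s.$$

**Sampling distribution.** Suppose the layers before $l$ have been constructed. Index the hidden coordinates of $\widetilde w_l$ by $a=(s,i)$ with $s\ge1$. Omit those for which the row $A_{s,i}$ is zero, since they vanish. Let $c_a$ be the corresponding column of $\widehat W_l$, and define

$$r_a=\sqrt{\pi_{ls}}\,\|A_{s,i}\|,\quad e_a=\frac{A_{s,i}}{\|A_{s,i}\|},\quad \sigma_a(v)=\frac{\sigma_{s,i}(\|A_{s,i}\|v)}{\|A_{s,i}\|},\quad f_a=\sigma_a(\langle e_a,\phi_s\rangle).$$

The coordinate equals $r_af_a$. Hence

$$\widehat W_l\widetilde w_l=W_{l0}x+\sum_ac_ar_af_a,\qquad \sum_a\|c_a\|^2\le\rho^2,\qquad\sum_ar_a^2\le r^2. \tag{5}$$

Set

$$p_a=\frac{\|c_a\|^2}{2\rho^2}+\frac{r_a^2}{2r^2},\qquad \vartheta_a=\lceil r_a/\sqrt{p_a}\,\rceil\le2r.$$

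Assign any remaining probability to a dummy index with $s=0$ and with $c_a,r_a,e_a,\sigma_a,\vartheta_a$ all zero. Choose $\sigma_a^j\in\Sigma_j$ approximating $\sigma_a$.

**Samples.** For each level $j$, draw $k_j$ independent triples $(a,g,g')$, where $a\sim p$ and $g,g'$ are independent standard Gaussian vectors. A triple defines the increment

$$I=\sigma_a^j(\langle e_a+\delta_jg,\phi_s\rangle)-\sigma_a^{j-1}(\langle e_a+\delta_{j-1}g',\phi_s\rangle), \tag{6}$$

with the second term omitted for $j=0$. It also defines a scalar feature and a column,

$$\frac{2^{j/2}\vartheta_aI}{\sqrt{k_j}}\qquad\text{and}\qquad\frac{2^{-j/2}r_a}{\vartheta_ap_a\sqrt{k_j}}\,c_a.$$

Both are taken to be zero for the dummy index. Let

$$\phi_l=\tfrac1{50}(x,\ t_l,\ \text{all features}),\qquad A_l=50\,[\,W_{l0},\ D_l,\ \text{all columns}\,].$$

A level-$j$ column has squared norm at most $2^{1-j}\rho^2/k_j$. Therefore $\|A_l\|_F^2\le50^2(1+1+4)\rho^2\le r^2$, which completes the recursion. By construction,

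$$\widetilde z_l=W_{l0}x+D_lt_l+\sum_{j=0}^J\ \sum_{\text{level-}j\text{ samples}}\frac{c_ar_aI}{p_ak_j}. \tag{7}$$

Call a path *live before $l$* if $\|\phi_s\|\le1$ and $\|\widetilde z_s\|\le2$ for $1\le s<l$.

**Lemma 3 (One sampled layer).** *Condition on the samples of the earlier layers, and fix a path that is live before $l$. With probability at least $1-5e^{-\beta}$,*

$$\|\phi_l\|\le1,\qquad\|\widetilde z_l-\widehat W_l\widetilde w_l-D_lt_l\|\le\epsilon/2. \tag{8}$$

*Proof.* Since $\|\phi_s\|\le1$, the quantities $|\langle g,\phi_s\rangle|$ and $|\langle g',\phi_s\rangle|$ are bounded by $|\xi|$ and $|\xi'|$ for independent standard normal variables $\xi,\xi'$. Also $|\langle e_a,\phi_s\rangle|\le1$, so $|f_a|\le1$ and

$$\big|\sigma_a^j(\langle e_a+\delta_jg,\phi_s\rangle)-f_a\big|\le\delta_j(1+|\xi|). \tag{9}$$

For a level-$j$ sample, it follows that

$$Z:=2^j\vartheta_a|I|\le X+2Y,\qquad X=\mathbf 1\{j=0\}\,\vartheta_a|f_a|,\qquad Y=3+|\xi|+2|\xi'|.$$

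Here $X\le2r$, and liveness gives

$$\mathbb EX^2\le\sum_a(2r_a^2+2p_a)f_a^2\le2\|\widetilde w_l\|^2+2\le10.$$

*Feature norm.* Apply $e^v\le1+2v$, valid on $[0,1]$, to $v=X^2/(4r^2)$. Markov's inequality shows that the level-zero average of $X^2$ exceeds $30$ with probability at most $e^{-10k_0/(4r^2)}\le e^{-\beta}$.

Since $\mathbb Ee^{\xi^2/4}=\sqrt2$, the level-$j$ average of $\xi^2$ exceeds $6$ with probability at most $e^{-k_j}$, and likewise for $\xi'$. These probabilities sum to at most $2e^{-\beta}$. Outside these events, every level average of $Y^2\le27+3\xi^2+12\xi'^2$ is at most $117$. A squared feature equals $2^{-j}Z^2/k_j$, so

$$50^2\|\phi_l\|^2\le2+2\cdot30+8\cdot117\sum_j2^{-j}<50^2.$$

*Bias.* The expectations of (6) telescope over $j$. By (5), (9) and Cauchy–Schwarz, the mean of the double sum in (7) differs from $\sum_ac_ar_af_a$ by at most

$$2\delta_J\sum_a\|c_a\|r_a\le2\rho\,2^{-J}\le\epsilon/4.$$

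*Fluctuation.* We use the following inequality of Pinelis & Sakhanenko (1986). If independent centered Euclidean vectors $\zeta_i$ satisfy $\sum_i\mathbb E\|\zeta_i\|^\alpha\le\frac12\alpha!\,V b^{\alpha-2}$ for all integers $\alpha\ge2$, then

$$\Pr\Big[\big\|\textstyle\sum_i\zeta_i\big\|\ge v\Big]\le2\exp\big(-v^2/(2V+2bv)\big).$$

A level-$j$ summand of (7) has norm at most $\sqrt2\,b_jZ$, where $b_j=\rho2^{-j}/k_j$. The bounds on $X$ and $Y$ give

$$\mathbb EZ^\alpha\le\alpha!\,C^\alpha\big(1+\mathbf 1\{j=0\}r^{\alpha-2}\big).$$

Centering multiplies the $\alpha$-th moment by at most $2^\alpha$. Since $\rho2^{-J}\le\epsilon/8$ and $\epsilon\le1/8$,

$$\sum_jk_jb_j^2=\frac{(J+1)\rho^24^{-J}}k\le\frac{\epsilon^2}{C_1\beta},\qquad\max\{rb_0,b_0,\dots,b_J\}\le\frac{\epsilon}{C_1\beta}.$$

The inequality thus applies with $V=C\epsilon^2/(C_1\beta)$ and $b=C\epsilon/(C_1\beta)$, where $C$ does not depend on $C_1$. For large $C_1$, the fluctuation exceeds $\epsilon/4$ with probability at most $2e^{-\beta}$. ∎

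### A.4 A Width-Free Sketching Scheme

Lemma 3 controls the error introduced at one layer. Lemma 2 will prevent these errors from accumulating.

**Lemma 4.** *The class $\mathcal N(L,\rho)$ has a sketching scheme of cost at most $\mathcal W(L,\gamma,S)$.*

*Proof.* For each sample, the sketch records $s$, $\vartheta_a$, and the activations and noisy directions appearing in (6). These data determine every $\phi_l$ on every path. The sketch also records

$$M_l=A_l^\top A_l+\frac{\epsilon}{2\sqrt\beta}\,\Xi_l\quad(1\le l\le L),\qquad\text{and, for the detector,}\qquad\widehat A=A_L+\frac{\epsilon}{2\sqrt\beta}\,\Xi.$$

All noise entries are independent standard normal variables. The neuron indices $i$ and the matrices $A_l$ are not recorded.

*Cost.* Let $\mathsf P$ be the product distribution that is uniform on each discrete field and centered Gaussian, with the matching variance, on each continuous field. It does not depend on the network.

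The matrices $A_l$ and the probabilities $p_a$ depend on the sampled indices but not on the Gaussian variables. Conditional on all indices, the discrete fields are therefore fixed, and the other fields are independent shifted Gaussians. A level-$j$ sample contributes at most

$$\log L+\log(2r+1)+C/\delta_j+1/\delta_j^2\le Cr^24^j\log(eL)$$

to the conditional divergence from $\mathsf P$. Each recorded matrix contributes at most $2\beta r^4/\epsilon^2$. By convexity of divergence,

$$\mathrm{KL}(\mathsf Q_f\|\mathsf P)\le CL(J+1)k4^Jr^2\log(eL)+\frac{4L\beta r^4}{\epsilon^2}\le\frac{CL\rho^6\beta(J+1)^2\log(eL)}{\gamma^2}.$$

Since $\beta\le C(\log(Sm)+L\rho^2)\log(e\rho)$ and $J+1\le C\log(e\rho/\gamma)$, this is at most (3).

*Decoder.* The decoder examines all $S|\mathcal T|^L$ paths on the given inputs. It raises an alarm if $\phi_l^\top M_l\phi_l>2$ for some path and layer.

Otherwise, for the encoder, it considers every choice of one path per input and returns all tables within $6\epsilon$, entrywise, of the resulting table $(\phi_L^\top M_L\phi_L')$. For the detector, it returns all vectors within $2\epsilon\sqrt{n_{\rm pix}}$ of $\widehat A\phi_L$ for some path.

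*Good event.* Require (8) for every $l$ and every path live before $l$. Also require, whenever the feature vectors involved have norm at most one, that

$$|\phi_l^\top M_l\phi_l'-\langle\widetilde z_l,\widetilde z_l'\rangle|\le\epsilon,\qquad\|\widehat A\phi_L-\widetilde z_L\|\le\epsilon\sqrt{n_{\rm pix}}. \tag{10}$$

Conditional on the samples, a failure in (10) forces an average of one or more squared standard normal variables to exceed $4\beta$. By Jensen's and Markov's inequalities, this has probability at most $\sqrt2e^{-\beta}$. Together with Lemma 3, a union bound gives total failure probability at most $8LS^2|\mathcal T|^{2L}e^{-\beta}=1/(2m)$. Assume from now on that the good event holds.

*Verification of (S1).* Suppose there is no alarm. If a path is live before $l$, then (8) and (10) give $\|\phi_l\|\le1$ and $\|\widetilde z_l\|^2\le2+\epsilon$. By induction, every path stays live through the last layer.

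Fix an input, and let $z_l$ be its clean run. We choose controls successively so that $\|\widetilde z_l-z_l\|\le\epsilon$. If this holds before layer $l$, then $\|\widetilde w_l-w_l\|\le\epsilon$, and $\widetilde w_l$ depends only on the controls already chosen. Take $t_l$ from Lemma 2. Since (8) holds for all controls,

$$\|\widetilde z_l-z_l\|\le\epsilon/2+\epsilon/2=\epsilon.$$

As $\|\widetilde z_L\|\le2$, clean inner products differ from those on the chosen paths by at most $4\epsilon+\epsilon^2\le5\epsilon$. By (10), the clean table is returned. The clean detector output is within $\epsilon+\epsilon\sqrt{n_{\rm pix}}$ of $\widehat A\phi_L$, so it is returned too.

*Verification of (S2).* Suppose all $\gamma$-runs are bounded, and consider any path that is live before $l$. By (8), the sequence $\widetilde z_1,\dots,\widetilde z_l$ begins a run whose perturbations have norm at most $\epsilon/2+\rho\epsilon\le\gamma$. Hence $\|\widetilde z_l\|\le1$, and the path stays live. By induction, every path gives a bounded $\gamma$-run.

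By (10), there is no alarm. Every returned table is within $7\epsilon\le\gamma$ of a table of $\gamma$-runs. Every returned output is within $3\epsilon\sqrt{n_{\rm pix}}\le\gamma\sqrt{n_{\rm pix}}$ of the output of a $\gamma$-run. ∎

### A.5 Completing the Argument

*Proof of Theorem 1.* For each class, choose the cheaper scheme from Lemmas 1 and 4, using radius $\gamma$ for the encoder and $u$ for the detector. Take products of the priors and of the posteriors. Every model then has a posterior $\mathsf Q$ with $\mathrm{KL}(\mathsf Q\|\mathsf P)\le\mathcal C$.

For a pair of sketches $\omega$, define a loss $U_\omega$ on examples as follows. It equals one if the encoder's decoder raises an alarm or returns tables that select different sequences. Otherwise, apply the detector's decoder to the unique selected sequence. Set $U_\omega=1$ if it raises an alarm, and otherwise take the largest loss among its returned outputs, restored to the original scale. The selection regions are semialgebraic and the computations are continuous, so these events are built from projections of $\sigma$-compact sets and $U$ is measurable.

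Fix a model and an example. Apply (S1) and (S2) to its $N+1$ images and to the single detector input determined by the clean selection. With $\mathsf Q$-probability at least $1-1/m$,

$$\ell\le U_\omega\le\ell_{\gamma,u}. \tag{11}$$

Indeed, if $U_\omega<1$, then (S1) shows that the unique sequence is the clean one and that the clean output is returned. This proves the first inequality. The second follows from (S2) on stable examples and is trivial on the others.

Let $R_{\mathsf Q}$ and $\widehat R_{\mathsf Q}$ be the population and empirical risks of $U_\omega$, averaged over $\omega\sim\mathsf Q$. Averaging (11) gives

$$R\le R_{\mathsf Q}+1/m,\qquad\widehat R_{\mathsf Q}\le\widehat R_{\gamma,u}+1/m.$$

For $m\ge8$ independent observations and losses in $[0,1]$, the PAC-Bayes theorem (Maurer, 2004) states that, with probability at least $1-\delta$, all $\mathsf Q$ satisfy

$$\mathrm{kl}(\widehat R_{\mathsf Q}\|R_{\mathsf Q})\le\frac{\mathrm{KL}(\mathsf Q\|\mathsf P)+\log(2\sqrt m/\delta)}m,$$

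where $\mathrm{kl}$ is the Bernoulli divergence. We apply it with tasks as observations. Since $\mathrm{kl}(p\|p')\ge(p'-p)^2/(2p')$ for $p'>p$, we obtain

$$R_{\mathsf Q}\le\widehat R_{\mathsf Q}+\sqrt{2\widehat R_{\mathsf Q}\Delta}+2\Delta.$$

Substituting the two risk comparisons and using $1/m\le\Delta$ gives (4), because $4+\sqrt2\le6$. ∎

## B PROOF OF COROLLARY 1

We first record a fact that is also used in Appendix C.

**Lemma 5.** *If all descriptors have norm at least $\nu$ and each table entry changes by at most $\eta\nu^2$, with $\eta\le1/2$, then each cosine changes by at most $4\eta$.*

*Proof.* A cosine $v\in[-1,1]$ becomes $(v+e)/e'$, with $|e|\le\eta$ and $|e'-1|\le\eta$. The change is at most $2\eta/(1-\eta)\le4\eta$. ∎

*Proof of Corollary 1.* Vectorization turns $H\mapsto AHW$ into $W^\top\otimes A$. This matrix has Frobenius norm at most $ab\sqrt{n_G}$ and operator norm at most $a\|W\|_2$. After the residuals and biases are expanded, each layer is a sum of at most $3L$ such edges. This gives the stated $\rho$. Covering each trainable matrix at Frobenius radius $\epsilon/(3La)$ gives the bound on $\mathcal H$.

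Each layer multiplies state norms and state differences by at most $1+ac$. The long skip at most doubles the norm bound and leaves differences unchanged. Clean preactivations therefore have norm at most $\Lambda c_v=B/2$, and a run of radius $v$ changes each of them by at most $\Lambda vB$. Since $\nu\le B$ and $B\ge2$, both $\Lambda\gamma'$ and $\Lambda u'$ are at most $1/2$. All relevant runs are thus bounded.

A $\gamma'$-perturbed table differs from the clean table by at most $3\Lambda\gamma'B^2=\gamma\nu^2/4$. By Lemma 5, each score changes by at most $\gamma/2$. Given the same earlier selections, so does each MMR objective. If all gaps exceed $\gamma$, induction over the selection steps preserves the sequence, as in Lemma 4 of Anonymous (2026).

A $u'$-perturbed output changes the loss by at most $\Lambda u'B/\sqrt{n_{\rm pix}}+u'B\le2u$. Hence $\widehat R_{\gamma',u'}\le\widehat E$, and Theorem 1 applies. ∎

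## C PROOF OF THEOREM 2

We reduce the theorem to storing bits in a network, and then give one construction for each term. Notation introduced here is local to this appendix.

### C.1 From Stored Bits to Risk

Each task has one query, one *anchor* reference and $N-1$ *probe* references. A *tester* for a set of tasks assigns to every binary labeling of the set a network with a scalar hidden signal $o$, such that:

- **(T0)** All $\gamma$-runs are bounded. Every $\gamma$-run has $o=0$ on queries, on anchors, and on the probes of tasks labeled zero.
- **(T1)** Each task labeled one has a probe whose clean run gives $o\ge200\gamma$.

Our testers always have $0\le o\le1/8$. Their inputs consist of at most nine blocks of norm at most one, including a constant block. Dividing inputs by three and tripling the input weights gives input norm at most one, so we suppress this scaling.

One input block holds $(0,\frac12)$ for a query, $(\frac12,100\gamma)$ for an anchor, and $(\frac12,0)$ for a probe. The output layer adds $(0,o)$ to this block. With $K=1$, the selector chooses the reference with the largest cosine to the query.

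On a task labeled one, (T1) makes the clean selector choose a probe. On a task labeled zero, the anchor has cosine at least $100\gamma$ and every probe has cosine zero. By (T0), perturbations change table entries by at most $3\gamma$. Lemma 5 with $\nu=1/2$ bounds each cosine change by $48\gamma$, so the anchor is always selected.

Use one pixel with mask zero. The detector has one layer, with input $-1$ for an anchor and $+1$ for a probe, and weight $1/2$. Let $\tau$ clip to $[0,1]$. For $u\le1/4$, tasks labeled zero have stable loss zero, while tasks labeled one have loss $1/2$.

Suppose a tester exists for $D+1$ tasks. Spread mass $p=\min\{1,D/(4m)\}$ uniformly on $D$ of them, and put the remainder on the last. By Markov's inequality, with probability at least $1/2$ the sample contains at most $D/2$ of the first $D$ tasks. Label the observed tasks zero and all others one. The resulting encoder has

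$$\widehat R_{\gamma,u}=0,\qquad R\ge p/4. \tag{12}$$

Both constructions index tasks by $(l,k,i)\in[L']\times[J]\times[t]$ and regard a labeling as a family of words $b_{lk}\in\{0,1\}^t$. Put

$$\kappa=1/8,\qquad\sigma(z)=\min\{\kappa,(z-\gamma)_+\}.$$

A neuron with this activation outputs zero in every run in which its preactivation, before its own perturbation, is nonpositive. Each scalar neuron below occupies its own layer, and unused layers are zero.

We will construct test neurons $T_1,\dots,T_{L'}$ with values in $[0,\kappa]$ and collect them by

$$o_0=0,\qquad o_l=\sigma(2o_{l-1}+2T_l),\qquad o=o_{L'}.$$

If all tests vanish, then $o=0$ in every run. If one test is at least $200\gamma$ in the clean run, then so is $o$, provided $200\gamma_0\le\kappa$.

### C.2 The Pool Term

Let $L'=\lfloor(L-1)/2\rfloor$, $J=\lfloor(200\gamma)^{-2}\rfloor$ and $t=1+\lfloor\log_2(N-1)\rfloor$. The probes of task $(l,k,i)$ carry the one-hot vectors $e_{l,k,\mu}$ for all $\mu\in\{0,1\}^t$ with $\mu_i=1$. Repeat probes to fill the pool. This block is zero on queries and anchors. Set

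$$T_l=\sigma\Big(400\gamma\sum_{k}x_{l,k,b_{lk}}\Big).$$

The weight vector has norm at most two. Some probe activates a test exactly when $(b_{lk})_i=1$, and its clean test value is then at least $200\gamma$. All runs are bounded for small $\gamma_0$. We obtain a tester for $L'Jt=\Omega(L\log N/\gamma^2)$ tasks.

### C.3 The Depth Term

Now all probes of a task have the same features. The network itself proposes a word through an unstable computation, and then checks the proposal in a way that no perturbation can make falsely accept.

We use the codes of Spielman (1996). There is an absolute $\delta_0>0$ such that, for every $t$, a Boolean circuit with $O(t)$ gates of fan-in two computes a code $E:\{0,1\}^t\to\{0,1\}^{t'}$ with $t'=O(t)$ and relative distance at least $\delta_0$.

Let $n$ be the largest positive integer for which

$$J=2^n,\qquad\alpha=\frac1{4n\sqrt J}\qquad\text{satisfy}\qquad\delta_0\alpha\kappa\ge203\gamma.$$

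For small $\gamma_0$, we have $J\ge4$ and $J=\Theta(\gamma^{-2}/\log^2(1/\gamma))$. Identify $[J]$ with $\{0,1\}^n$. A probe of task $(l,k,i)$ carries one-hot encodings of $(l,k)$, of $l$ and of $i$, together with the vector $k/\sqrt n$. These blocks are zero on queries and anchors.

**Proposing a word.** For each $j\in[t]$, a unit weight vector on the $(l,k)$ block computes $(2(b_{lk})_j-1)/\sqrt{L'J}$. Clip this value to $[-\kappa,\kappa]$, and then double and clip it $\lceil\log_2(L'J)\rceil$ times. In the clean run, the result $w_j$ equals $\kappa$ if $(b_{lk})_j=1$ and $-\kappa$ otherwise.

Represent the literals $\mu_j=1$ and $\mu_j=0$ by $\sigma(2w_j)$ and $\sigma(-2w_j)$. In every run, at most one of the two is positive.

**Encoding it.** By De Morgan's laws, a monotone circuit of size $O(t)$ in these literals and the one-hot encoding of $i$ computes

$$P_{s,v}=\big[E(\mu)_s=v\big]\wedge\bigvee_j\big([i=j]\wedge[\mu_j=1]\big),\qquad s\in[t'],\ v\in\{0,1\}.$$

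Represent truth by $\kappa$. Implement OR by $\sigma(2A+2A')$ and AND by $\sigma(2A+2A'-2\kappa)$. These gates are exact in the clean run. In any run, a gate can be positive only if its Boolean function is true on the positivity indicators of its inputs.

Complete the positive literals to a word $\mu$. Monotonicity shows that every run on a probe satisfies

$$P_{s,v}>0\ \Longrightarrow\ E(\mu)_s=v\ \text{ and }\ \mu_i=1. \tag{13}$$

On queries and anchors, all $P_{s,v}$ vanish.

**Attaching the address.** For each $(s,v)$, use one layer with neurons indexed by $\omega\in\{0,1\}^n$ and preactivations $\alpha(\langle\omega,k\rangle+P_{s,v})$. Its two edges have Frobenius norm at most $1/4$ each, and its preactivation has norm at most $1/2$ before perturbation.

Its activation is the 1-Lipschitz triangle wave that sends $\alpha(j+w)$ to $\alpha(-1)^jw$ for $j\in\mathbb Z$ and $|w|\le1/2$. In every run, its output $F_{s,v}$ is within $\gamma$ of $P_{s,v}\chi_k/(4n)$, with equality in the clean run. Here

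$$\chi_k=J^{-1/2}\big((-1)^{\langle\omega,k\rangle}\big)_\omega$$

are the orthonormal Walsh vectors.

**Checking the word.** For $l'\in[L']$, form the linear expression

$$C_{l'}=\frac1{t'}\sum_{s,v}\Big\langle J^{-1/2}\sum_{k':\,E(b_{l'k'})_s=v}\chi_{k'},\ F_{s,v}\Big\rangle.$$

Its edge norms sum to at most two. By orthonormality, it is within $2\gamma$ of $\frac\alpha{t'}\sum_sP_{s,E(b_{l'k})_s}$, again with equality in the clean run. Define the single neuron

$$T_{l'}=\sigma\big(C_{l'}-(1-\delta_0)\alpha\kappa-2\gamma-\alpha\kappa(1-x_{l'})\big),$$

where $x_{l'}$ is a coordinate of the one-hot encoding of $l$.

Since $C_{l'}\le\alpha\kappa+2\gamma$, this test vanishes in every run when $x_{l'}=0$. Now let $l'=l$. If $(b_{lk})_i=0$, then (13) shows that either all $P_{s,v}$ vanish or $\mu\ne b_{lk}$. In both cases $C_l\le(1-\delta_0)\alpha\kappa+2\gamma$, so $T_l=0$. If $(b_{lk})_i=1$, the clean run has $C_l=\alpha\kappa$, and hence $T_l\ge200\gamma$.

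All preactivations have norm below one in every run for small $\gamma_0$, and the edge norms of each layer sum to at most an absolute constant. Thus (T0) and (T1) hold.

**Counting.** The total depth is $2L'+O(t\log(L'J))$. Take $L'=\lfloor L/4\rfloor$ and $t=\lfloor c_1L/\log(L/\gamma)\rfloor$ for a small absolute constant $c_1$. If $t\ge1$, the depth is at most $L$, and the number of tasks is

$$L'Jt=\Omega\left(\frac{L^2}{\gamma^2\log^3(L/\gamma)}\right).$$

If $t=0$, then $L=O(\log(L/\gamma))$, and Section C.2 already supplies this many tasks. Using the larger of the two testers in (12) proves Theorem 2. ∎
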